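# Randomized lower bounds for the split feasibility problem in Banach spaces and the optimality of a self-adaptive method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case accuracy attainable in the split feasibility problem when the operator is known only through products with it and its adjoint. For $2\le p,q<\infty$, not both equal to 2, we determine this accuracy over the class of spaces in which the domain is $p$-uniformly convex and the dual of the range is $q$-uniformly convex. After $n$ rounds it has order $n^{-1/p-1/q}$. The lower bound holds for randomized methods using $k$ products per round, with balls as constraint sets, in dimension $k\,n^{O(1)}$. For $p>2$ we also show that the exponent $1/p$ of a known self-adaptive method cannot be improved over the class of $p$-uniformly convex and uniformly smooth spaces. Finally, for certain norms on $\mathbb R^d$, even a fixed accuracy requires at least a constant times $d^{1/5}$ products.

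**Keywords:** split feasibility problem; self-adaptive method; oracle complexity; randomized method; uniformly convex; uniformly smooth; Banach space.

## 1 Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets. The *split feasibility problem* (SFP) asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

We measure the error of a point $x\in C$ by its residual $\operatorname{dist}(Ax,Q)$.

The problem goes back to Censor and Elfving [5]. Byrne [4] solved it in Euclidean spaces by the iteration

$$x_{n+1}=P_C\big(x_n-\mu A^*(I-P_Q)Ax_n\big). \tag{1.2}$$

Schöpfer, Schuster and Louis [24] carried (1.2) over to Banach spaces, and López et al. [14] found a step size that does not involve $\|A\|$. Building on Shehu et al. [26], Pakalertpichian, Phitngam and Chanthabut [18] combined these developments. With $\varphi(z)=\frac1p\operatorname{dist}(Az,Q)^p$, their method is

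$$
\begin{aligned}
x_n&=\Pi_CJ^{-1}\Big(Jz_n-\rho_n\frac{\varphi(z_n)^{p-1}}{\|\nabla\varphi(z_n)\|^p}\nabla\varphi(z_n)\Big),\\
z_{n+1}&=\Pi_CJ^{-1}\big(\alpha_nJz_0+(1-\alpha_n)J\mathcal Sx_n\big).
\end{aligned}\tag{1.3}
$$

Here $J$ is the duality mapping, $\Pi_C$ is the Bregman projection and $\mathcal S$ is a Bregman strongly nonexpansive mapping. They proved strong convergence when both spaces are $p$-uniformly convex and uniformly smooth, and they compared iteration counts numerically.

These methods use $A$ only through products $Ax$ and $A^*y$. We ask how fast any such method can be, and whether the geometric assumptions really govern its speed.

In Hilbert spaces the optimal deterministic residual has order $1/n$ (Nemirovsky [15]; see also Ouyang and Xu [17]). Dereziński, Epperly and Meyer [7] proved randomized lower bounds for Euclidean linear systems. For games involving a simplex, the deterministic order is $n^{-3/2}$ up to logarithmic factors in $n$ and the dimension [12, 13], and Wu and Fang [28] gave randomized lower bounds. None of these lower bounds exceeds the Hilbert order $1/n$.

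Lower bounds that deteriorate with $p$ are known for general convex minimization [8, 10]. They hide information in a nonlinear objective, so they do not apply when only a linear operator is unknown.

In this paper we prove the following, for $\|A\|\le1$ and a solution of norm at most 1.

1. For $2\le p,q\le\infty$ with $(p,q)\ne(2,2)$, there are spaces of polynomial dimension, satisfying the Clarkson inequalities of $L_p$ and $L_q$, in which every randomized method has worst-case residual at least $n^{-1/p-1/q}/300$ (Theorem 3.3). For finite exponents this order is attained (Lemma 2.4).
2. For $p>2$ and $\varepsilon>0$, there is a fixed pair of $p$-uniformly convex and uniformly smooth spaces in which the worst-case residual is at least $c\,n^{-1/p-\varepsilon}$ (Theorem 3.5). The best iterate of (1.3), with suitable parameters, attains $O(n^{-1/p})$. Hence **(1.3) has the best possible worst-case exponent under the hypotheses of [18]**, for every $p>2$.

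The main obstacle is that a single random product reveals the usual hard instance. We therefore cover that instance with Gaussian noise that is large in the Euclidean operator norm but negligible as an operator from $E_1$ to $E_2$.

Several ingredients are borrowed. The bidiagonal chain is that of [15], tree codes originate with Schulman [25], and the truncated likelihood estimates follow ideas in [19, 27]. Interpolation with Hilbert space comes from Pisier [21]. The lattice in Lemma 3.4 is of the iterated kind used by Bourgain [3] and Qiu [22].

## 2 Preliminaries and lemmas

### 2.1 Preliminaries

We write $|\cdot|$, $\|\cdot\|_{\rm op}$ and $|\cdot|_F$ for the Euclidean, spectral and Frobenius norms, and $P_V$ for the orthogonal projection onto $V$. The conjugate of $p$ is $p'$; the exponent $q$ is independent of $p$. Unless stated otherwise, $c,c',c_1,\dots$ are positive constants independent of $n$ and $k$.

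**Definition 2.1.** Given $E_1,E_2,C,Q$, an operator $A$ is *admissible* if $\|A\|\le1$ and (1.1) has a solution of norm at most 1.

An *$(n,k)$-method* knows $E_1,E_2,C,Q$. In each of $n$ rounds it submits at most $k$ vectors to $A$ and at most $k$ vectors to $A^*$, and receives their exact images. It then returns $\hat x\in C$. Its choices are arbitrary measurable functions of the earlier answers and of a random seed.

The *error* $\mathcal E_{n,k}(C,Q)$ is the supremum of all $\epsilon\ge0$ with the following property: for every $(n,k)$-method there is an admissible $A$ such that

$$\mathbb P\big(\operatorname{dist}(A\hat x,Q)\ge\epsilon\big)\ge 9/10 .$$

**Definition 2.2.** For $2\le p<\infty$, a norm is *$p$-Clarkson* if

$$\Big(\frac{\|x+y\|^p+\|x-y\|^p}{2}\Big)^{1/p}\le\big(\|x\|^{p'}+\|y\|^{p'}\big)^{1/p'}. \tag{2.1}$$

Every norm is called $\infty$-Clarkson.

Inequality (2.1) holds in $L_p$. It implies $p$-uniform convexity and $p'$-uniform smoothness, with constants depending only on $p$. It passes to the dual by taking adjoints, and to $\ell_2$-sums by Minkowski's inequality. We also use

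$$\|x\|^2+\gamma\|y\|^2\le\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big),\qquad 0<\gamma\le1. \tag{2.2}$$

This passes to $\ell_2$-sums and implies $p$-uniform convexity for every $p\ge2$.

For a norm $\Lambda$ on $\mathbb C^N$, let $\Lambda_p$ be the complex interpolation norm between $\Lambda$ and $|\cdot|$ with parameter $\theta=2/p$. The interpolation theorem [2, Theorems 4.1.2 and 5.1.2] gives:

- **(I1)** $\Lambda_p(x)\le\Lambda(x)^{1-\theta}|x|^\theta$.
- **(I2)** If $|\langle y,\cdot\rangle|\le\beta\Lambda$, then $|\langle y,\cdot\rangle|\le\beta^{1-\theta}|y|^\theta\Lambda_p$.
- **(I3)** $\Lambda_p$ is $p$-Clarkson, and it satisfies (2.2) whenever $\Lambda$ does.

For the first part of (I3), interpolate $(x,y)\mapsto(x+y,x-y)$. This map has norm 1 from $\ell_1^2(\Lambda)$ to $\ell_\infty^2(\Lambda)$ and norm $\sqrt2$ on Euclidean pairs. For the second part, (2.2) says that a fixed scalar matrix is a contraction on $\ell_2^2(\Lambda)$.

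Let $w(B)=\mathbb E\sup_{x\in B}\langle g,x\rangle$, with $g$ standard Gaussian. Let $W$ have independent standard Gaussian entries. We use Gaussian concentration and the following two facts.

- **(G1)** [6] If $W$ is $N\times l$ with $l\le N$, its singular values are within $\sqrt l+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
- **(G2)** (Chevet's inequality [9]) If $X,Y$ lie in Euclidean balls of radius $R$ about 0, then $\mathbb E\sup_{x\in X,y\in Y}\langle y,Wx\rangle\le R\,(w(X)+w(Y))$.

### 2.2 Lemmas

We first record the upper bounds that our theorems will match. Both follow from known arguments.

**Lemma 2.3.** *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth, and let $A$ be admissible. In (1.3) take $\mathcal S=I$, $z_0=0$, $z_1=\Pi_C0$, $\alpha_j=1/(j+1)$ and a sufficiently small constant $\rho_j$. Stop if a solution is reached. Then $\min_{1\le j\le2n}\operatorname{dist}(Az_j,Q)\le cn^{-1/p}$.*

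*Proof.* Let $D_j$ be the Bregman distance $\Delta_p(z_j,x^*)$ of [18], where $x^*$ is a solution of norm at most 1. Inequalities (3.1.5) and (3.1.6) of [18] give

$$D_{j+1}\le\alpha_jD_0+(1-\alpha_j)\Big(D_j-c_1\frac{\varphi(z_j)^p}{\|\nabla\varphi(z_j)\|^p}\Big).$$

Since $D_1\le D_0\le1/p$, all $D_j$ are at most $D_0$. With $d_j=\operatorname{dist}(Az_j,Q)$ we have $\|\nabla\varphi(z_j)\|\le d_j^{p-1}$. Hence $c_2d_j^p\le D_j-D_{j+1}+\alpha_jD_0$. Sum over $n<j\le2n$. □

The next proof is a variant of the primal-dual arguments in [16, 23].

**Lemma 2.4.** *Let $E_1$ be $p$-uniformly convex and $E_2^*$ be $q$-uniformly convex, where $2\le p,q<\infty$. Some deterministic $(2n,1)$-method has residual at most $cn^{-1/p-1/q}$ for every admissible $A$.*

*Proof.* Let $\chi$ be the support function of $Q$. Put $x_0=0$, $y_0=0$ and $r_j=A(x_1+\dots+x_j)$, with $r_0=0$. For $1\le j\le n$, let $y_j$ minimize

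$$\|y\|^q+j\chi(y)-\langle y,r_{j-1}+Ax_{j-1}\rangle .$$

Let $x_j$ be the point of least norm in $\{x\in C:\langle A^*y_i,x\rangle\le\chi(y_i),\ i\le j\}$. Return the mean $\hat x$ of $x_1,\dots,x_n$.

Xu's inequality [29] states that $\|x+v\|^p\ge\|x\|^p+\langle\xi,v\rangle+c\|v\|^p$ for every subgradient $\xi$ of $\|\cdot\|^p$ at $x$. The sets defining $x_j$ decrease and contain every solution. So the increments $v_j=x_j-x_{j-1}$ satisfy $\sum\|v_j\|^p\le c_1$.

For some $b_j\in\partial\chi(y_j)$, the vector $r_j-Av_j-jb_j$ is a subgradient of $\|\cdot\|^q$ at $y_j$. Let $y_{n+1}=y$ be arbitrary. Summation by parts and the constraint on $x_j$ give

$$\sum_{j=1}^n\langle y_{j+1}-y_j,r_j-jb_j\rangle\ge n\big(\langle y,A\hat x\rangle-\chi(y)\big).$$

Xu's inequality in $E_2^*$, followed by those of Young and Hölder, bounds the left side by

$$\|y\|^q+\sum_j\big(\|y_{j+1}-y_j\|\|v_j\|-c\|y_{j+1}-y_j\|^q\big)\le\|y\|^q+c_2n^{1-q'/p}.$$

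Optimizing over $y$ yields $(n\operatorname{dist}(A\hat x,Q))^{q'}\le c_3n^{1-q'/p}$. □

We now prepare the lower bounds. Write $[B]=\{1,\dots,B\}$.

**Lemma 2.5 (tree code).** *Let $T,K,h,N$ be positive integers with $N\ge\max\{K,36Th\}$ and $2^h\ge N^3$. There are vectors $v_t(a)\in\mathbb R^N$, for $0\le t\le T$ and $a\in[4^h]^T$, such that $v_t(a)$ depends only on the node $(a_1,\dots,a_t)$ and the following hold.*

*(i) The Gram matrix of the vectors at the nodes of any two branches, each node counted once, is within $18\sqrt{Th/N}$ of the identity in spectral norm.*

*(ii) For every $t\ge1$, every $a_1,\dots,a_{t-1}$ and every subspace $V$ of dimension at most $K$, the proportion of $a_t$ with $|P_Vv_t(a)|^2>25\max\{K,h\}/N$ is at most $2^{-h}$.*

*Proof.* Assign independent Gaussian vectors with covariance $I/N$ to the nodes. Two branches contain at most $4T$ nodes. By (G1) with $t=4\sqrt{Th}$, the corresponding singular values are within $6\sqrt{Th/N}\le1$ of 1, for all pairs of branches, except with probability $2\cdot16^{Th}e^{-8Th}<1/2$. This gives (i), and it gives $|v_t(a)|\le2$.

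Take an $N^{-1/2}$-net, of size at most $(3\sqrt N)^{KN}$, in the spectral unit ball of $K\times N$ matrices. For $B$ in the net and a node vector $v$,

$$\mathbb P\big(\sqrt N|Bv|>\sqrt K+2\sqrt h\big)\le e^{-2h}.$$

The probability that this happens for $2^h$ children of a given node is at most $(4^he^{-2h})^{2^h}\le e^{-N^3}$. There are at most $4^{Th}$ nodes with children, and $4^{Th}(3\sqrt N)^{KN}e^{-N^3}<1/2$. Hence some realization avoids all the exceptional events.

Given $V$, approximate from the net a matrix $B'$ with $|B'v|=|P_Vv|$. All but $2^h$ children then satisfy $\sqrt N|P_Vv|\le\sqrt K+2\sqrt h+2$, which proves (ii). □

**Lemma 2.6.** *Let $\mathcal X\subset\mathbb R^N$ consist of at most $4^{Th}$ vectors of length at most $2\sqrt T$, and let $2\le p\le\infty$. There is a $p$-Clarkson norm whose unit ball $B$ has the following properties.*

*(i) $\mathcal X\subset B\subset\{|x|\le2\sqrt T\}$.*

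*(ii) $w(B)\le c\sqrt{TN}\,(Th/N)^{1/2-1/p}$, with $c$ absolute.*

*(iii) A seminorm bounded by 1 on $\mathcal X$ and on the Euclidean unit ball is bounded by $2T^{1/p}$ on $B$.*

*Proof.* Let the unit ball of $\Lambda$ be the complex absolutely convex hull of $\mathcal X$ and of the coordinate vectors divided by $\sqrt N$. Put

$$B=\{x\in\mathbb R^N:\Lambda_p(x)\le(2\sqrt T)^{\theta}\},\qquad\theta=2/p.$$

Then (I1) and (I2) give (i). For linear functionals (iii) follows from (I2), and the Hahn–Banach theorem extends it to seminorms.

The expected dual $\Lambda$-norm of a standard Gaussian vector is at most $cT\sqrt h$. By (I2) and Hölder's inequality, $w(B)\le(2\sqrt T)^\theta(cT\sqrt h)^{1-\theta}N^{\theta/2}$, which is (ii). □

**Lemma 2.7.** *A deterministic procedure observes the orthogonal projections of a matrix $Z$ onto finitely many increasing subspaces of matrices, each determined by the earlier observations. Let $\Pi$ be the last projection, and let $\mathbb P_0$ be the law of the observations when $Z=Z_0+\sigma W$. Their law when $Z=Z_0+S+\sigma W$ has a density $\ell_S$ with respect to $\mathbb P_0$. If $\langle\Pi S,\Pi S'\rangle\le\beta\sigma^2$ on an event $\mathcal A$, then*

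$$\mathbb E_0[\ell_S\ell_{S'}1_{\mathcal A}]\le e^\beta .$$

*Proof.* Given the earlier observations, the component of $W$ in the newly added orthogonal directions is standard Gaussian. Multiplying the conditional densities gives

$$\ell_S=\exp\Big(\frac{\langle\Pi S,\Pi(Z-Z_0)\rangle}{\sigma^2}-\frac{|\Pi S|_F^2}{2\sigma^2}\Big).$$

Thus $\ell_S\ell_{S'}=\ell_{S+S'}\exp(\langle\Pi S,\Pi S'\rangle/\sigma^2)$, and $\mathbb E_0\ell_{S+S'}=1$. □

## 3 Main results

### 3.1 A chain hidden by noise

Fix $n,k\ge1$ and put $T=n+2$. Choose positive integers $K\ge Tk$, $\kappa\le K$, $\nu$ and $\lambda\ge324$. Set

$$h=\kappa\nu,\quad m=\lambda TK\nu,\quad M=m\nu^2,\quad \delta=\frac{18}{\sqrt\lambda},\quad\tau=\frac{25K}{m},\quad\sigma^2=\frac{64T\tau}{h},$$

and assume that

$$2^\kappa\ge M^5. \tag{3.1}$$

Lemma 2.5 gives a code $f_t(a)\in\mathbb R^m$ with $a\in[4^\kappa]^T$, and a code $g_t(b)\in\mathbb R^M$ with $b\in[4^h]^T$. Their Gram errors in part (i) are at most $\delta$ and $\delta/\nu$. Their thresholds in part (ii) are at most $\tau$ and $\tau/\nu$. The codes are fixed and known to the method.

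Let $\omega=(a,b)$ be uniform and let $W$ be an independent $m\times M$ Gaussian matrix. For fixed coefficients $\beta_t,\beta_t'\in[-1,1]$, with $f_{-1}=0$, put

$$Z=\sum_{t=0}^Tw_tg_t^{\mathsf T}+\sigma W,\qquad w_t=\beta_tf_{t-1}+\beta_t'f_t. \tag{3.2}$$

**Lemma 3.1.** *In round $r\le T$, let a deterministic procedure choose subspaces $U_r\supset U_{r-1}$ and $V_r\supset V_{r-1}$ of dimension at most $K$, and then learn $P_{U_r}Z$ and $ZP_{V_r}$. Here $U_0=V_0=\{0\}$. With probability at least $0.99$, all the events*

$$\mathcal G_r=\big\{|P_{U_r}f_t|^2\le\tau\text{ and }|P_{V_r}g_t|^2\le\tau/\nu\text{ for all }t\ge r\big\}$$

*occur.*

*Proof.* The event $\mathcal G_0$ always holds. Fix $1\le r\le t\le T$, and condition on the labels $a_i,b_i$ with $i<t$. Let $\mathbf w,\mathbf g$ be the matrices with columns $w_i,g_i$ for $i\ge t$, and put $S=\mathbf w\mathbf g^{\mathsf T}$.

We apply Lemma 2.7 to the first $r-1$ rounds, with $Z_0=\sum_{i<t}w_ig_i^{\mathsf T}$. These observations determine $U_r$ and $V_r$. Their law $\mathbb P_0$ does not depend on the remaining labels. With $U=U_{r-1}$ and $V=V_{r-1}$,

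$$\Pi S=P_US+(I-P_U)SP_V .$$

On $\mathcal G_{r-1}$ we have $|P_U\mathbf w|_F^2\le4T\tau$ and $|P_V\mathbf g|_F^2\le T\tau/\nu$. We always have $\|\mathbf w\|_{\rm op}^2\le8$. Take two choices of the remaining labels which both satisfy $\mathcal G_{r-1}$ for the same observations. Then

$$|\langle\Pi S,\Pi S'\rangle|\le4T\tau\,\|\mathbf g^{\mathsf T}\mathbf g'\|_{\rm op}+8T\tau/\nu .$$

The spectral norm here is at most 2. If $b_t\ne b_t'$, the two lists of nodes are disjoint, and it is at most $\delta/\nu\le1/\nu$. Therefore

$$\frac{|\langle\Pi S,\Pi S'\rangle|}{\sigma^2}\le\begin{cases}h/4&\text{always},\\ \kappa/4&\text{if }b_t\ne b_t'.\end{cases}\tag{3.3}$$

Let $\mathcal B=\{|P_{V_r}g_t|^2>\tau/\nu\}$. Under $\mathbb P_0$, with uniform remaining labels, this event has probability at most $2^{-h}$. By the Cauchy–Schwarz inequality, Lemma 2.7 and (3.3),

$$\mathbb P(\mathcal G_{r-1}\cap\mathcal B)=\mathbb E_\omega\mathbb E_0[\ell_S1_{\mathcal G_{r-1}}1_{\mathcal B}]\le(e^{h/4}2^{-h})^{1/2}\le e^{-h/5}.$$

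Next let $\mathcal B'=\{|P_{U_r}f_t|^2>\tau\}$. This event depends only on the observations and on $a_t$. For fixed $a_t$, let $\bar\ell$ be the average of $\ell_S1_{\mathcal G_{r-1}}$ over all the other remaining labels. Two independent choices have the same $b_t$ with probability $4^{-h}$. Expanding the square and using (3.3) gives

$$\mathbb E_0\bar\ell^{\,2}\le4^{-h}e^{h/4}+e^{\kappa/4}\le2e^{\kappa/4}.$$

Hence

$$\mathbb P(\mathcal G_{r-1}\cap\mathcal B')=\mathbb E_{a_t}\mathbb E_0[\bar\ell\,1_{\mathcal B'}]\le(2e^{\kappa/4}2^{-\kappa})^{1/2}\le2e^{-\kappa/5}.$$

Summing over $r,t$ bounds the probability of a first failure by $3T^2e^{-\kappa/5}\le3T^2/M\le3/\lambda<0.01$. □

We use the codes in one of two ways, for $1\le t\le T$.

- *Case 1:* $E_1=\mathbb R^M$, $E_2=\mathbb R^m$, $e_t=g_t$ and $u_t=f_{t-1}$.
- *Case 2:* $E_1=\mathbb R^m$, $E_2=\mathbb R^M$, $e_t=f_{t-1}$ and $u_t=g_{t-1}$.

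In both cases $u_1$ does not depend on $\omega$. Put $u_{T+1}=0$ and

$$S_\omega=\sum_{t=1}^T(u_t-u_{t+1})e_t^{\mathsf T}=\mathbf uD\mathbf e^{\mathsf T},\qquad x_\omega=\sum_{t=1}^Te_t,\qquad y_\omega=\sum_{t=1}^Tu_t .$$

Here $\mathbf e,\mathbf u$ have columns $e_t,u_t$, and $D$ has entries 1 on the diagonal and $-1$ just below it. The matrix $S_\omega$ in Case 1, and $S_\omega^{\mathsf T}$ in Case 2, has the form of the sum in (3.2).

Let $\mathbf 1_j\in\mathbb R^T$ consist of $j$ ones followed by zeros. Then $\|D\|_{\rm op}\le2$, $|D\mathbf 1_j|\le\sqrt2$ and $|D^{\mathsf T}\mathbf 1_j|\le1$. By Lemma 2.5(i), we have $\|\mathbf e\|_{\rm op},\|\mathbf u\|_{\rm op}\le\sqrt2$. For every $\omega'$ there are also $0\le i,j\le T$ such that

$$\mathbf e^{\mathsf T}x_{\omega'}=\mathbf 1_i+\xi,\qquad\mathbf u^{\mathsf T}y_{\omega'}=\mathbf 1_j+\eta,\qquad|\xi|,|\eta|\le\delta\sqrt T. \tag{3.4}$$

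When $\omega'=\omega$ we have $i=j=T$.

**Proposition 3.2.** *Suppose that the unit balls $X$ of $E_1$ and $Y$ of $E_2^*$ contain all $x_\omega$ and all $y_\omega$, respectively, and lie in the Euclidean balls of radius $R\ge1$. Suppose also that*

$$\delta R\sqrt T\le\tfrac1{30},\qquad\sigma R\,\big(w(X)+w(Y)\big)\le\tfrac1{200}. \tag{3.5}$$

*Let $\Gamma\ge\max_\omega\|S_\omega\|+0.1$, with the norm taken from $E_1$ to $E_2$. Then $\mathcal E_{n,k}(X,Q)\ge0.4/\Gamma$, where $Q$ is the ball with centre $u_1/\Gamma$ and radius $0.2/\Gamma$.*

*Proof.* Let $A=(S_\omega+\sigma W)/\Gamma$, transposing $W$ in Case 2. By (G2) and Markov's inequality, $\|\sigma W\|\le0.1$ with probability at least $0.95$. Assume this from now on.

Then $\|A\|\le1$. By (3.4), $S_\omega x_\omega=u_1+\mathbf uD\xi$, and $\|\mathbf uD\xi\|\le2\sqrt2\,\delta R\sqrt T\le0.1$. Thus $Ax_\omega\in Q$, and $A$ is admissible.

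Fix the seed of an $(n,k)$-method, and treat its output $\hat x$ as a vector submitted in round $n+1=T-1$. Apply Lemma 3.1 to the spans of the submitted vectors. With probability at least $0.99$,

$$|\langle e_T,\hat x\rangle|\le\sqrt\tau R\le\delta R\le0.1 .$$

By (3.4), $\langle y_\omega,u_1\rangle\ge0.9$ and

$$\langle y_\omega,S_\omega\hat x\rangle=\langle e_T,\hat x\rangle+\eta^{\mathsf T}D\mathbf e^{\mathsf T}\hat x\le0.1+2\sqrt2\,\delta R\sqrt T\le0.2 .$$

Hence $\|u_1-\Gamma A\hat x\|\ge0.9-0.2-0.1=0.6$, and $\operatorname{dist}(A\hat x,Q)\ge0.4/\Gamma$.

For every seed, this bound and admissibility hold together with probability at least $0.94$. Fubini's theorem gives one admissible $A$ for which the bound holds with probability at least $0.9$ over the seed. □

### 3.2 Main theorems

**Theorem 3.3.** *Let $2\le p,q\le\infty$ and $(p,q)\ne(2,2)$. For all $n,k\ge1$ there are a $p$-Clarkson space $E_1$, a $q$-Clarkson space $E_2$ and a ball $Q\subset E_2$ such that, for the unit ball $C$ of $E_1$,*

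$$\mathcal E_{n,k}(C,Q)\ge\frac1{300}\,n^{-1/p-1/q}.$$

*Both dimensions are at most $c\,k\,n^{c'}$, where $c,c'$ depend only on $p,q$. For $p=q=\infty$ one can take $c'=5$.*

*Proof.* Use Case 1 if $p\ge q$, and Case 2 otherwise. Let $X$ be the ball given by Lemma 2.6 for $\{x_\omega\}$ and $p$, and let $Y$ be the ball given for $\{y_\omega\}$ and $q$. Give $E_1$ the unit ball $X$ and $E_2^*$ the unit ball $Y$. Then $E_2$ is $q$-Clarkson, and we may take $R=2\sqrt T$.

We first arrange (3.1) and (3.5). Take $\kappa=K=K_0Tk$, and put

$$\mu=\frac12-\frac1{\max\{p,q\}}>0,\qquad\mu'=\frac12-\frac1{\min\{p,q\}}\ge0 .$$

Now $\sigma=40\sqrt{T/(m\nu)}$, and both $Th/M$ and $T\kappa/m$ are at most $1/\lambda$. Lemma 2.6(ii) gives

$$\sigma R\,(w(X)+w(Y))\le c_0T^{3/2}\big(\nu^{1/2}\lambda^{-\mu}+\nu^{-1/2}\lambda^{-\mu'}\big).$$

So (3.5) holds with $\nu=\lceil c_1T^3\rceil$ and $\lambda=\lceil c_2T^{3/\mu}\rceil$, if we choose $c_1$ and then $c_2$ large. When $p=q=\infty$, it holds with $\nu=1$ and $\lambda=\lceil c_2T^3\rceil$.

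The dimension $M=\lambda TK\nu^3$ is bounded by a polynomial in $K$ that does not depend on $K_0$. Thus (3.1) holds once the constant $K_0$ is large. The stated dimension bounds follow.

It remains to estimate $\|S_\omega\|$. Let $x$ be some $x_{\omega'}$ or a vector with $|x|\le1$. Let $y$ be some $y_{\omega''}$ or a vector with $|y|\le1$. In all four cases there are $i,j$ and $|\xi|,|\eta|\le\sqrt2$ such that

$$|\langle y,S_\omega x\rangle|=|(\mathbf 1_j+\eta)^{\mathsf T}D(\mathbf 1_i+\xi)|\le1+\sqrt2+2+4<9 .$$

Applying Lemma 2.6(iii) first in $x$ and then in $y$ gives $\|S_\omega\|\le36\,T^{1/p+1/q}$. Since $T\le3n$, Proposition 3.2 applies with $\Gamma=111\,n^{1/p+1/q}$. □

When $q>p$, the spaces $E_2$ just constructed need not be $p$-uniformly convex with a common constant. To reach the exponent $1/p$ under the hypotheses of [18], we need a different norm on the range.

**Lemma 3.4.** *In Case 1, let $4\le q<\infty$, $s=q'$ and $L=2\kappa(T-1)$. Assume that $L\ge64$ and $\delta\le L^{-12}$. There is a norm $\Lambda$ on $\mathbb C^m$ that satisfies (2.2) with $\gamma=(s-1)/66$ and, for all $\omega$, $t$, $z$ and $\xi$,*

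$$\Lambda(z)\le L|z|,\quad\Lambda(u_t)\le2,\quad\Lambda(\mathbf uD\xi)\le5\sqrt\kappa\,|\xi|,\quad|\langle y_\omega,z\rangle|\le6L^{1/q}\Lambda(z).$$

*Proof.* **Step 1: the construction.** Write each of $a_1,\dots,a_{T-1}$ as $2\kappa$ bits. This gives a binary tree $\mathcal T$ of depth $L$ whose nodes at depth $2\kappa t$ carry the vectors $f_t$. At such a node $v$, put $\phi_v=(f_t,0)\in\mathbb R^{2m}$.

There are fewer other nodes than leaves. Assign to them distinct leaf vectors, placed in the second copy of $\mathbb R^m$. Every entry of the Gram matrix of $(\phi_v)$ is then within $\delta$ of the corresponding entry of the identity.

For $F\in\mathbb C^{\mathcal T}$ define recursively

$$N_v^2=|F_v|^2+(N_{v0}^s+N_{v1}^s)^{2/s},\qquad N(F)=N_{\rm root},$$

where $v0,v1$ are the children of $v$ and missing terms are zero. By induction, $N(F)\ge|F|$, with equality if $F$ is supported on one branch. Also $N(F)$ dominates the $\ell_s$-norm of $F$ on any antichain.

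For $\zeta=(F,H)\in\mathbb C^{\mathcal T}\oplus\mathbb C^{\mathcal T}$, put $[\zeta]^2=N(F)^2+\|H\|_s^2$. With $r=1+1/L$ we have

$$|\zeta|\le[\zeta],\qquad\|\zeta\|_s\le2L[\zeta],\qquad\|\zeta\|_r\le\|\zeta\|_1\le4\|\zeta\|_r .$$

The second bound holds because each level is an antichain. The last holds because there are at most $2^{L+2}$ coordinates.

The lattice norm $[\cdot]$ is built from $\ell_s$-sums and $\ell_2$-sums. By Minkowski's inequality it is $s$-convex and 2-concave with constant 1. Apply coordinatewise the scalar inequality [1]

$$|x|^2+(s-1)|y|^2\le\Big(\frac{|x+y|^s+|x-y|^s}2\Big)^{2/s}.$$

It follows that $[\cdot]$ satisfies (2.2) with $\gamma=s-1$. Likewise $\|\cdot\|_r$ satisfies it with $\gamma=1/L$.

Put $(\partial\zeta)_v=F_v-F_{v0}-F_{v1}+H_v$ and $G\zeta=\sum_v(\partial\zeta)_v\phi_v$. The matrix $\partial$ has at most two entries $\pm1$ in each column and four in each row. So $\|\partial\zeta\|_1\le8\|\zeta\|_r$ and

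$$|G\zeta|\le|\partial\zeta|+\sqrt\delta\,\|\partial\zeta\|_1\le3|\zeta|+8L^{-6}\|\zeta\|_r. \tag{3.6}$$

Define a norm on $\mathbb C^{2m}$ by

$$\Lambda(z)^2=\min_\zeta\big\{[\zeta]^2+L^{-8}\|\zeta\|_r^2+L^2|z-G\zeta|^2\big\}.$$

We show that its restriction to the first copy of $\mathbb C^m$ has the required properties. Taking $\zeta=0$ gives $\Lambda(z)\le L|z|$.

**Step 2: uniform convexity.** Write $\zeta=\zeta^0+\zeta^1$, where $\zeta^0$ retains the $L^8$ coordinates of largest modulus. Since $s\le4/3$,

$$\|\zeta^0\|_r\le L^4[\zeta],\qquad|\zeta^1|\le(L^8)^{1/2-1/s}\|\zeta\|_s\le2L^{-1}[\zeta].$$

Use $\zeta^0$ in the minimum defining $\Lambda(G\zeta)$, and apply (3.6) to $\zeta^1$. As $L\ge64$, we obtain

$$\Lambda(G\zeta)\le8[\zeta]+L^{-9/2}\|\zeta\|_r. \tag{3.7}$$

Let $\zeta\pm\zeta'$ be minimizers for $z\pm z'$. Applying (2.2) to each of the three terms gives

$$\tfrac12\big(\Lambda(z+z')^2+\Lambda(z-z')^2\big)-\Lambda(z)^2\ge(s-1)[\zeta']^2+L^{-9}\|\zeta'\|_r^2+L^2|z'-G\zeta'|^2. \tag{3.8}$$

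By (3.7), $\Lambda(z')\le8[\zeta']+L^{-9/2}\|\zeta'\|_r+L|z'-G\zeta'|$. The Cauchy–Schwarz inequality now shows that the right side of (3.8) is at least $\frac{s-1}{66}\Lambda(z')^2$.

**Step 3: the vectors of a branch.** Taking $F=0$ and a coordinate vector $H$ gives $\Lambda(u_t)\le2$.

Next take $H=0$. For $t<T$, let $F=-\xi_t$ on the $2\kappa$ nodes of the branch after $u_t$, up to and including $u_{t+1}$, and let $F=0$ elsewhere. Then

$$G\zeta=\sum_{t<T}\xi_t(u_t-u_{t+1}),\qquad[\zeta]\le\sqrt{2\kappa}\,|\xi|,\qquad\|\zeta\|_r\le\sqrt L\,[\zeta].$$

Adding $\xi_Tu_T$ gives $\Lambda(\mathbf uD\xi)\le5\sqrt\kappa\,|\xi|$.

Finally, let $\tilde y$ be the sum of $\phi_v$ over the whole binary branch. Its first component is $y_\omega$, and $|\tilde y|\le L$. The sum of $(\partial\zeta)_v$ over the branch telescopes to

$$F_{\rm root}-\sum_{v\ \text{sibling of a branch node}}F_v+\sum_{v\ \text{on the branch}}H_v .$$

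The $L$ siblings form an antichain, so this has modulus at most $4L^{1/q}[\zeta]$. It differs from $\langle\tilde y,G\zeta\rangle$ by at most $(L+1)\delta\|\partial\zeta\|_1\le L^{-4}\|\zeta\|_r$. With $\zeta$ a minimizer for $z$,

$$|\langle\tilde y,z\rangle|\le4L^{1/q}[\zeta]+L^{-4}\|\zeta\|_r+L|z-G\zeta|\le6L^{1/q}\Lambda(z).\qquad\square$$

**Theorem 3.5.** *Let $2<p<\infty$ and $0<\varepsilon\le1$. There are separable real Banach spaces $E_1,E_2$, both $p$-uniformly convex and uniformly smooth, and $c>0$ with the following property. For every $n\ge1$ there is a ball $Q\subset E_2$ such that, for the unit ball $C$ of $E_1$ and all $k\le n^{1/\varepsilon}$,*

$$\mathcal E_{n,k}(C,Q)\ge c\,n^{-1/p-\varepsilon}.$$

*The operators that force this bound act between 1-complemented subspaces of dimension polynomial in $n$.*

*Proof.* Fix $n$, take $k=\lfloor n^{1/\varepsilon}\rfloor$, and use Case 1. Put $q=4/\varepsilon$ and $\mu=1/2-1/p$, and fix an integer $j\ge\max\{50,20/\mu\}$. Choose

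$$K=K_0Tk,\qquad\nu=K^{20},\qquad\lambda=K^j,\qquad\kappa=\lceil5(j+62)\log_2K\rceil .$$

Then $M\le K^{j+62}$, so (3.1) holds. If the constant $K_0$ is large, we also have $\kappa\le K$, $\max\{64,T\}\le L\le2K^2$ and $\delta\le L^{-12}$.

Let $E_1^{(n)}$ have the unit ball $X$ given by Lemma 2.6 for $\{x_\omega\}$ and $p$. Take $\Lambda$ from Lemma 3.4, and give $E_2^{(n)}=\mathbb R^m$ the norm

$$\|z\|=6L^{2/q}\Lambda_q(z).$$

By (I3), this norm is $q$-Clarkson and satisfies (2.2) with a constant independent of $n$. By (I2) and $|y_\omega|\le2\sqrt L$, its dual ball $Y$ contains every $y_\omega$. By (I1) we may take $R=6L^2\le24K^4$.

We have $\sigma\le40K/\sqrt{m\nu}$, $w(X)\le cR\sqrt M\lambda^{-\mu}$ and $w(Y)\le R\sqrt m$. Hence

$$\sigma R\,(w(X)+w(Y))\le c_0K^9\big(\nu^{1/2}\lambda^{-\mu}+\nu^{-1/2}\big)\le2c_0/K$$

with $c_0$ absolute. Both conditions in (3.5) therefore hold for large $K_0$.

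Let $x$ be some $x_{\omega'}$ or a vector with $|x|\le1$. Then $S_\omega x=\mathbf uD(\mathbf 1_i+\xi)$ with $|\xi|\le\sqrt2$, and $\mathbf uD\mathbf 1_i=u_1-u_{i+1}$. So both $\Lambda(S_\omega x)$ and $|S_\omega x|$ are at most $12\sqrt\kappa$. By (I1) and Lemma 2.6(iii),

$$\|S_\omega\|\le144\sqrt\kappa\,L^{2/q}T^{1/p}\le c_1n^{1/p+\varepsilon},$$

because $\kappa=O(\log T)$ and $2/q=\varepsilon/2$. Proposition 3.2 gives the lower bound for the pair $E_1^{(n)},E_2^{(n)}$.

Let $E_i$ be the $\ell_2$-sum of the spaces $E_i^{(n)}$. Then $E_1$ is $p$-Clarkson, while $E_2$ is $q$-Clarkson and satisfies (2.2). Both are therefore $p$-uniformly convex and uniformly smooth.

Extend the operators of the $n$-th pair by zero, and take the ball $Q$ with the same centre and radius. A method for the sums gives a method for the $n$-th pair, with the same residual, by keeping the $n$-th component of its output. This completes the proof. □

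**Remark 3.6.** The number $\varepsilon$ cannot be removed. By Pisier's renorming theorem [20], the dual of a uniformly smooth space has an equivalent $q$-uniformly convex norm for some finite $q$. For each fixed pair of spaces, Lemma 2.4 thus gives some exponent larger than $1/p$. Theorem 3.5 shows that the infimum of the best exponents over all such pairs is exactly $1/p$, the exponent that Lemma 2.3 gives for (1.3).

## 4 Examples

We illustrate Theorem 3.3 at its endpoints and then compare the bounds.

**Example 4.1 (no geometric assumption).** Take $p=q=\infty$ and $k=1$. For arbitrarily large $d$ we obtain two polyhedral norms on $\mathbb R^d$ for which every randomized method needs at least $c\,d^{1/5}$ products to guarantee a residual below $1/300$ with probability $1/2$. So no bound polynomial in $1/\epsilon$ and $\log d$ holds for all norms, even when $C$ and $Q$ are known balls.

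**Example 4.2 (least squares).** Take $q=2$, so that $E_2$ is a Hilbert space, and let $b$ be the centre of $Q$. For admissible $A$, the quadratic $\psi(x)=\frac12\|Ax-b\|^2$ satisfies

$$\psi(\hat x)-\min_C\psi\ge\tfrac12\operatorname{dist}(A\hat x,Q)^2 .$$

A value and a gradient of $\psi$ cost two rounds. Every randomized first-order method therefore has worst-case error at least $c\,n^{-1-2/p}$ on the balls $C$ of Theorem 3.3. This is the order proved in [10] for general smooth convex functions on $\ell_p$-balls, obtained here with quadratics alone.

For $p=\infty$, the order $1/n$ of the Frank–Wolfe method [11] is thus optimal for quadratics on known symmetric polytopes of polynomial dimension.

**Table 1.** Worst-case residual after $n$ rounds, up to constants.

| Class of spaces | Upper bound | Randomized lower bound |
|---|---|---|
| $E_1$ $p$-uniformly convex, $E_2^*$ $q$-uniformly convex; $p,q$ finite, $(p,q)\ne(2,2)$ | $n^{-1/p-1/q}$ | $n^{-1/p-1/q}$ |
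| Both $p$-Clarkson, $2<p<\infty$ | $n^{-2/p}$ | $n^{-2/p}$ |
| Both $p$-uniformly convex and uniformly smooth, $2<p<\infty$ | $n^{-1/p}$, by (1.3) | $n^{-1/p-\varepsilon}$ for each $\varepsilon>0$ |
| Arbitrary norms, dimension $O(kn^5)$ | $1$ | $1$ |

**Remark 4.3.** The identity is an allowed choice of $\mathcal S$, so the lower bounds also apply to the combined split feasibility and fixed point problem of [18]. They concern the worst spaces in each class, and the hard operator depends on $n$. They do not assert the same rates for $L_p$ itself. Theorem 3.5 does not cover $p=2$, and we do not claim that the exponent $1/5$ in Example 4.1 is sharp.
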